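\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\SS{\mathbb S}
\def\XX{\mathbb X}
\def\YY{\mathbb Y}
\def\O{\mathcal O}
\def\supp{\mathsf{supp}}
\def\rank{\mathsf{rank}\,}

\title{Sharp exponents for general shallow networks:\\ rank in place of dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that a kernel has a singularity of order $r$ along a family of $s$-dimensional sets, and that a target function is its integral against a $q$-dimensional measure. A theorem of Mhaskar gives uniform approximation by shallow networks with exponent $1/2+(2r+q-s)/(2q)$, up to an arbitrarily small loss. We study how far this can be improved for each individual kernel whose singular sets form a smooth family.

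The answer depends on an integer $k\le q$, defined by the rank of a bordered Hessian. The exponent never exceeds $1/2+(2r+q-s)/(2k)$, and it equals this value when the rank is constant or is as large as the dimensions allow. With no assumption on the rank, Mhaskar's exponent is optimal if and only if $k=q$. As applications, we exhibit ReLU-type kernels in arbitrarily many variables whose optimal exponent is exactly $5/4$, and manifolds on which ordinary ReLU networks converge at a strictly higher order than is possible for the out-of-sample extension.
\end{abstract}

\section{Introduction}

A shallow network with kernel $G$ is a sum $\sum_{j=1}^Na_jG(\circ,y_j)$. Its natural targets are the integrals
\begin{equation}\label{target}
f(x)=\int G(x,y)\,d\tau(y),
\end{equation}
for which random sampling gives an error of about $N^{-1/2}$ in every dimension. Mhaskar \cite{M} proved in great generality that smoothness of $G$ adds a second term to the exponent $1/2$. That term is inversely proportional to the dimension $q$ of the support of $\tau$, and so is negligible when $q$ is large. For the ReLU with $q=1024$, the resulting exponent is about $0.5015$.

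For the ReLU on a sphere, this loss is known to be unavoidable. But one extremal kernel says little about the others covered by the theorem. We ask two questions: (1) for which kernels is the exponent of \cite{M} optimal, and (2) what replaces it for the remaining kernels?

We consider kernels whose singular sets form a smooth family of submanifolds. For these we answer the first question completely, and the second under a constant rank condition. The dimension $q$ has to be replaced by a rank $k$, which can be computed from two derivatives of the equation of the singular set. The rank can stay bounded as $q\to\infty$, even when the kernel has no redundant variable. In one such example with $q=1024$, the exponent $0.5015$ improves to $1.25$, and no further.

Section~\ref{tech} reviews earlier work and describes the method. Section~\ref{main} contains the definitions and the main theorem. Section~\ref{apps} applies the theorem to the kernels of \cite{M}, to max-plus neurons (Corollary~\ref{maxcor}), and to out-of-sample extension (Corollary~\ref{toruscor}). The proofs are in Section~\ref{proofs}.

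\section{Technical introduction}\label{tech}

Let $G(x,\circ)$ be smooth off an $s$-dimensional set $\mathcal E_x$, near which it behaves like the $r$-th power of the distance to $\mathcal E_x$. Put
\begin{equation}\label{alpha}
\alpha_t=\frac12+\frac{2r+q-s}{2t},\qquad t>0.
\end{equation}
Theorem~3.1 and Remark~3.2 of \cite{M}, with $\Gamma=r$ and $R\to\infty$, give the error $\O(N^{-\alpha_q+\epsilon})$. The proof extends an idea of Bourgain and Lindenstrauss \cite{BL}: on each of about $N$ small cells, one uses a random quadrature formula exact for polynomials. Mhaskar and Mao \cite{MM} later controlled the constants. In $L^2$, Siegel and Xu \cite{SX} proved general upper bounds for smoothly parametrized dictionaries. Their exponent also has the dimension of the parameter set in the denominator.

For $G(x,y)=|x\cdot y|^r$ on the sphere $\SS^q$, with $r\ge1$ not an even integer, the exact order is $N^{-\alpha_q}$. The lower bound is due to Bourgain, Lindenstrauss and Milman \cite{BLM} for $r=1$, and to Li, Lin and Woodruff \cite{LLW} in general. The upper bound without logarithms is due to Matou\v sek \cite{Mat} and Siegel \cite{Sie} for $r=1$, and to Li \cite{Li} in general. We know of no earlier criterion that decides, for a general kernel, whether $\alpha_q$ is optimal.

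As in \cite{Li}, we integrate a finite dimensional space exactly and control the remainder by discrepancy methods. The new point is the choice of that space. Polynomials need dimension $n^q$ to resolve $G$ at scale $1/n$. When the rank is a constant $k<q$, nearby sets $\mathcal E_x$ that share a normal at one point touch along a whole manifold of dimension $q-k$, just as two light cones touch along a ray. Functions concentrated along these manifolds resolve $G$ with dimension $n^k$ only.

The ingredients have the following sources. The bordered Hessian is the matrix behind the rotational curvature of Phong and Stein \cite{PS}. Its rank governs $L^2$ estimates for Fourier integral operators, and the associated foliation is classical symplectic geometry \cite[Sections~21.2, 25.3]{H}. Our building blocks resemble Gaussian beams \cite{Ral}, and their scale is that of the second dyadic decomposition \cite{SSS}. For variable rank we count wave packets, as in work on the Helmholtz equation \cite{CDI}; see \cite{EZ} for the numerical rank of the Helmholtz kernel. The quadrature lemma is a deterministic version of Bansal's rounding method \cite{Ban}. The lower bound follows the tradition of entropy arguments with nearly orthogonal families \cite{Mak,SX}.

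Three features of the result are worth noting.
\begin{itemize}
\item The lower bound holds for every kernel in the class, with no symmetry or algebraic structure.
\item One positive measure gives the lower bound for all large $N$.
\item The upper bounds retain the uniform norm and the coefficient bound $\O(1/N)$ of \cite{M}.
\end{itemize}

\section{The set-up and main theorem}\label{main}

\subsection{Basic set-up}

Let $\XX$ and $\YY$ be smooth Riemannian manifolds without boundary, not necessarily compact, of dimensions $Q$ and $q$. Smooth means $C^\infty$. The letters $K$ and $L$ denote compact subsets of $\XX$ and $\YY$. We write $\|\cdot\|_K$ for the supremum norm on $K$, and $\|\cdot\|_2$ for the $L^2$ norm with respect to the volume measure $\mu^*$ of $\YY$.

A measure $\tau$ is \textbf{admissible} if $d\tau=g\,d\mu^*$ with $g$ bounded and compactly supported. On a $q$-dimensional manifold this is the $q$-admissibility of \cite{M}.

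\medskip
\noindent\textbf{Constant convention.} \textit{The letter $c$ stands for a positive constant that may change at each occurrence. It may depend on $G$, $K$, $L$ and fixed auxiliary parameters, but not on $N$ or on the scales $n,m,\lambda$ used below. We write $a\sim b$ if $a\le cb$ and $b\le ca$. Estimates containing $M$ hold for every $M>0$.}

\subsection{Kernels and their rank}

Fix $r>0$ and an integer $0\le s<q$, and let $d=q-s$.

\begin{definition}\label{kerneldef}
A function $G:\XX\times\YY\to\RR$ is of \textbf{class $\mathcal S(r,s)$} if it is smooth off a nonempty closed set $Z$, and each point of $Z$ has a neighborhood in which
\[
Z=\{\varphi=0\},\qquad G=b\,H(\varphi)+b_0.
\]
Here the following are required.
\begin{enumerate}
\item The map $\varphi$ is smooth with values in $\RR^d$, and both $\varphi_x$ and $\varphi_y$ have rank $d$.
\item The function $H:\RR^d\to\RR$ is positively homogeneous of degree $r$, smooth off the origin, and not a polynomial.
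\item The functions $b,b_0$ are smooth, and $b$ does not vanish.
\end{enumerate}
\end{definition}

The singular sets are $\mathcal E_x=\{y:(x,y)\in Z\}$. Examples are $|x\cdot y|^r$ on the sphere ($r$ not an even integer) and $(x\cdot y)_+^r$, for which $d=1$. The kernels $(1-x\cdot y)^\gamma$ on the sphere ($\gamma>0$ not an integer) and $\exp(-|x-y|)$ on $\RR^q$ have $d=q$. Every kernel in the class is locally H\"older continuous.

In local coordinates, for $(x,y)\in Z$ and $\theta\in\RR^d\setminus\{0\}$, let
\begin{equation}\label{matrix}
\kappa(x,y,\theta)=\rank\begin{pmatrix}\theta\cdot\varphi_{yx}&\varphi_y^T\\ \varphi_x&0\end{pmatrix}-d.
\end{equation}

\begin{definition}
The \textbf{rank} $k$ of $G$ is the maximum of $\kappa$. We say that $G$ has \textbf{constant rank} if $\kappa\equiv k$.
\end{definition}

Clearly $d\le\kappa\le\min(q,Q)$, and $\kappa$ is unchanged when $x$ and $y$ are interchanged. For its geometric meaning, set
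\[
\Lambda=\{(x,y,\theta):\varphi(x,y)=0,\ \theta\ne0\},\qquad p(x,y,\theta)=(y,\theta\cdot\varphi_y(x,y)).
\]
The manifold $\Lambda$ has dimension $Q+q$. It is the conormal bundle of $Z$ without the zero section, and $p$ is its projection to the cotangent bundle of $\YY$. The kernel of $dp$ consists of the vectors $(\dot x,0,\dot\theta)$ for which $(\dot x,\dot\theta)$ is annihilated by the matrix in \eqref{matrix}. Hence
\begin{equation}\label{rankp}
\rank dp=q+\kappa.
\end{equation}
In particular, the two notions just defined do not depend on the coordinates or on the choice of $\varphi$.

\subsection{Main theorem}

\begin{theorem}\label{maintheo}
Let $G\in\mathcal S(r,s)$ have rank $k$, and let $k^*=(k+\min(q,Q))/2$. Let $f$ be given by \eqref{target}, and $\alpha_t$ by \eqref{alpha}.

{\rm(a)} There exist a compact set $K$ and a positive admissible measure $\tau$ with the following property. For every compact $L$, every $A>0$, and all sufficiently large $N$,
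\begin{equation}\label{lower}
\Big\|f-\sum_{j=1}^Na_jG(\circ,y_j)\Big\|_K\ge c\,N^{-\alpha_k}(\log N)^{-\alpha_k-2}
\end{equation}
whenever $y_j\in L$ and $\sum_j|a_j|\le N^A$.

{\rm(b)} Suppose that $G$ has constant rank. Let $K,L$ be compact, let $d\tau=g\,d\mu^*$ be admissible with support in $L$, and let $N\ge2$. Then there are $y_j\in\supp(\tau)$, not necessarily distinct, and $|a_j|\le c\|\tau\|_{TV}/N$ such that
\begin{equation}\label{upper}
\Big\|f-\sum_{j=1}^Na_jG(\circ,y_j)\Big\|_K\le c\,\|g\|_\infty N^{-\alpha_k}\times
\begin{cases}\sqrt{\log N},&k>q-s,\\ \log N,&k=q-s.\end{cases}
\end{equation}

{\rm(c)} Without the constant rank assumption, part {\rm(b)} holds with the bound $c\|g\|_\infty N^{-\alpha_{k^*}+\epsilon}$ for every $\epsilon>0$.
\end{theorem}

Define the \textbf{optimal exponent} $\alpha(G)$ as the supremum of those $\alpha$ for which the error $\O(N^{-\alpha})$ is attainable for every $K$ and every admissible $\tau$, with nodes in some compact set and coefficients growing at most polynomially in $N$. Since $k<q$ implies $k^*<q$, we obtain the following.

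\begin{cor}\label{iff}
For every $G\in\mathcal S(r,s)$ we have $\alpha_{k^*}\le\alpha(G)\le\alpha_k$. If the rank is constant, or if $k=\min(q,Q)$, then
\[
\alpha(G)=\frac12+\frac{2r+q-s}{2k}.
\]
In all cases, the exponent $\alpha_q$ of \cite{M} is optimal if and only if $k=q$.
\end{cor}

\begin{rem}\label{localrem}
The proof of (a) uses Definition~\ref{kerneldef} only near one point where $\kappa=k$. About the approximants, it uses only H\"older continuity in the nodes. So if $\YY$ lies in a larger manifold to which $G$ extends as a H\"older function, the nodes may range over any compact subset of that manifold.
\end{rem}

\begin{rem}\label{l2rem}
In $L^2(K)$, admissibility is unnecessary. For constant rank, every finite measure $\tau$ on $L$ admits the error $cN^{-\alpha_k}\|\tau\|_{TV}$ in that norm. This is proved in Section~\ref{quadsect}.
\end{rem}

\begin{rem}
The left side of \eqref{upper} is the worst case error of the formula $\int F\,d\tau\approx\sum_j a_jF(y_j)$ over all $F=\int_KG(x,\circ)\,d\nu(x)$ with $\|\nu\|_{TV}\le1$. Thus the theorem applies equally to the integration problem in \cite[Corollary~3.1]{M}.
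\end{rem}

\section{Examples and applications}\label{apps}

\subsection{ReLU, zonal and radial networks}\label{relusect}

If $s=0$, then $d=q$, and so $k=q$. Hence the exponent $1+r/q$ is optimal for $(1-x\cdot y)^\gamma$ on $\SS^q$, where $r=2\gamma$, and for $\exp(-|x-y|)$ on $\RR^q$, where $r=1$.

Next, let $\XX,\YY$ be submanifolds of a sphere and $\varphi=x\cdot y$. For $\theta=1$ and $x\cdot y=0$, the matrix in \eqref{matrix} represents the bilinear form
\[
\big((\dot x,a),(\dot y,a')\big)\mapsto(\dot x+ax)\cdot(\dot y+a'y).
\]
If $\XX$ is the whole sphere, this form has rank $q+1$. By Remark~\ref{localrem}, the exponent $\alpha_q$ cannot be exceeded on the ambient sphere, whichever $q$-dimensional submanifold $\YY$ carries the weights.

\subsection{Max-plus networks}

Let $B$ be the closed unit ball of $\RR^\nu$, and let $D\ge2$. Let $\XX=\YY$ consist of the polynomials $x$ of degree at most $D$ on $\RR^\nu$ whose Hessian is negative definite on $B$ and which satisfy $t\cdot\nabla x(t)<0$ on $\partial B$. This is an open convex set of dimension $q=\binom{D+\nu}{\nu}$. Define
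\begin{equation}\label{maxplus}
G(x,y)=\varphi(x,y)_+,\qquad \varphi(x,y)=\max_{t\in B}\,\big(x(t)+y(t)\big).
\end{equation}
This is a ReLU neuron in which the inner product of a signal $x$ and a weight $y$ is replaced by its max-plus analogue.

\begin{cor}\label{maxcor}
The kernel \eqref{maxplus} belongs to $\mathcal S(1,q-1)$ and has constant rank $\nu+1$. Therefore, for every $D$,
\[
\alpha(G)=\frac12+\frac{3}{2(\nu+1)}.
\]
\end{cor}

\begin{proof}
The maximum is attained at a unique interior point $t^*=t^*(x,y)$, where the Hessian $\mathcal H$ of $x+y$ is invertible. So $t^*$ and $\varphi$ are smooth, $\varphi_x\dot x=\dot x(t^*)$, and $\varphi_y\dot y=\dot y(t^*)$. The derivative of $t^*$ in the direction $\dot x$ is $-\mathcal H^{-1}\nabla\dot x(t^*)$. Hence the matrix in \eqref{matrix} represents the form
\[
-\theta\,\nabla\dot y(t^*)^T\mathcal H^{-1}\nabla\dot x(t^*)+a\,\dot y(t^*)+a'\,\dot x(t^*).
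\]
Values and gradients at $t^*$ can be prescribed freely, so this form has rank $\nu+2$.
\end{proof}

For $\nu=1$ and $D=1023$, we have $q=1024$ and $\alpha_q\approx0.5015$, whereas $\alpha(G)=5/4$.

The gain does not come from redundant parameters: distinct weights give neurons with distinct singular sets. Indeed, suppose that $\varphi(\circ,y)$ and $\varphi(\circ,\tilde y)$ have the same zeros. Adding constants to $x$ shows that the two functions coincide. Differentiating in $x$ gives $t^*(\circ,y)=t^*(\circ,\tilde y)$. Then $y=\tilde y$ on the range of $t^*(\circ,y)$, which is open, so the two polynomials are equal. By symmetry, there are no redundant inputs either.

\subsection{Manifold learning and out-of-sample extension}

Corollary~4.4 of \cite{M} gives the same exponent on a manifold and on its ambient space. The following example shows that the optimal exponents can differ for the ordinary ReLU, even though the weights fill the manifold. Let
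\[
\YY=\{(y_1,y_2)/\sqrt2:\ y_1\in\SS^{q_1},\ y_2\in\SS^{q_2}\}\subset\SS^{q+1},\qquad q_1,q_2\ge1,\quad q=q_1+q_2\ge3.
\]
This describes data consisting of two blocks that are normalized separately.

\begin{cor}\label{toruscor}
Let $G(x,y)=|x\cdot y|^r$, where $r>0$ is not an even integer. For admissible measures on $\YY$, the optimal exponent in the norm $\|\cdot\|_\YY$ is
\[
\frac12+\frac{2r+1}{2(q-1)},
\]
and \eqref{upper} holds with $K=\YY$ and $k=s=q-1$. In the norm $\|\cdot\|_{\SS^{q+1}}$, the optimal exponent is at most $\frac12+\frac{2r+1}{2q}$.
\end{cor}

The sets $\mathcal E_x$ have conical points here, so an extra argument is needed; it is given in Section~\ref{torussect}. For $q_1=q_2=2$, the degeneracy behind this example also appears in the non-injectivity of the cosine transform on a Grassmannian \cite{GH}.

\section{Proofs}\label{proofs}

We decompose $G$ by frequency in Section~\ref{freqsect}, construct the approximating spaces in Section~\ref{spacesect}, and turn them into networks in Section~\ref{quadsect}. The lower bound is proved in Section~\ref{lowersect}. The condition $b\ne0$ is used only for the lower bound. A family of functions is called \emph{uniformly smooth} if each derivative is bounded uniformly over the family.

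\subsection{Decomposition of the kernel}\label{freqsect}

Near a point of $Z$, choose coordinates $y=(y',y'')\in\RR^s\times\RR^d$ in which $Z=\{y''=S(x,y')\}$. Then $\varphi=\mathcal A(x,y)(y''-S(x,y'))$ with $\mathcal A$ smooth and invertible. For a smooth cutoff $\chi$ supported in this neighborhood, put
\[
\sigma(x,y',\xi)=(2\pi)^{-d}\int(\chi G)(x,y',S(x,y')+t)\,e^{-i\xi\cdot t}\,dt,\qquad
\sigma_\lambda(x,y',\theta)=\lambda^{r+d}\sigma(x,y',\lambda\theta).
\]
The Fourier transform $\widehat H$ is smooth off the origin and homogeneous of degree $-r-d$ \cite[Section~7.1]{H}. It does not vanish identically off the origin, because $H$ is not a polynomial.

\begin{lemma}\label{symbol}
The functions $\sigma_\lambda$, $\lambda\ge1$, are uniformly smooth for $|\theta|\sim1$. Moreover,
\[
\sigma_\lambda=(2\pi)^{-d}\chi b\,|\det\mathcal A|^{-1}\widehat H(\mathcal A^{-T}\theta)+\O(1/\lambda),
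\]
where $\chi,b,\mathcal A$ are evaluated at $y''=S(x,y')$.
\end{lemma}

\begin{proof}
Suppose that $F$ has compact support and its derivatives of each order $j$ are $\O(|t|^{r-j})$. Then the derivatives of order $j$ of $\widehat F$ are $\O(|\xi|^{-r-d-j})$. To see this, split the integral smoothly at $|t|\sim1/|\xi|$ and integrate by parts in the outer region. This observation applies to $\chi bH(\mathcal At)$ and to its derivatives in $(x,y')$. The smooth term $\chi b_0$ contributes a rapidly decreasing function. This proves the first claim.

Freezing $\chi b$ and $\mathcal A$ at $t=0$ produces, near $t=0$, an error that satisfies the same estimates with $r+1$ in place of $r$. Cutting off the frozen function away from $t=0$ changes its Fourier transform by $\O(|\xi|^{-M})$ for $|\xi|\ge1$. This proves the second claim.
\end{proof}

From now on we take $\varphi=y''-S(x,y')$. Apply Fourier inversion, a dyadic partition of unity in $\xi$, and a finite partition of unity in $(x,y,\theta)$. On $K\times L$, the kernel becomes a smooth function $G_0$ plus finitely many series
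\begin{equation}\label{series}
\sum_{\lambda=1,2,4,\dots}\lambda^{-r}T_\lambda,\qquad
T_\lambda(x,y)=\int e^{i\lambda\theta\cdot\varphi(x,y)}a_\lambda(x,y,\theta)\,d\theta.
\end{equation}
In each series the $a_\lambda$ are uniformly smooth. They are supported in a fixed compact neighborhood $W$ of a point of $\Lambda$, and these neighborhoods may be chosen subordinate to any open cover of $\Lambda$.

Integration by parts in $\theta$ bounds the derivatives of order $j$ of $T_\lambda$ by $c\lambda^j(1+\lambda|\varphi|)^{-M}$. This is why amplitudes supported off $\Lambda$ contribute only to $G_0$. It also gives
\begin{equation}\label{size}
\|T_\lambda(x,\circ)\|_\infty+\lambda^{d/2}\|T_\lambda(x,\circ)\|_2\le c.
\end{equation}
Throughout, write $h=\lambda^{-1/2}$. Let $\chi_0$ be a smooth cutoff equal to $1$ near $0\in\RR^d$. Multiplying $T_\lambda$ by $\chi_0(\varphi/h)$ changes it, and each of its derivatives, by $\O(\lambda^{-M})$. We absorb these changes in $G_0$ and include this factor in $T_\lambda$. We may likewise assume that $\lambda$ is large.

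\subsection{Construction of the approximating spaces}\label{spacesect}

We say that $G$ has \emph{property $\mathsf W(t)$} on $K\times L$ if, for every $n\ge1$, there is a space $V_n\subset C(L)$ with $\dim V_n\le cn^t$ such that for all $x\in K$,
\begin{equation}\label{width}
G(x,\circ)=P_x+R_x,\qquad P_x\in V_n,\qquad \|R_x\|_L\le cn^{-r},\qquad \|R_x\|_2\le cn^{-r-d/2}.
\end{equation}

\begin{theorem}\label{spacetheo}
A kernel $G\in\mathcal S(r,s)$ of rank $k$ has property $\mathsf W(k^*+\epsilon)$ for every $\epsilon>0$. If the rank is constant, it has property $\mathsf W(k)$.
\end{theorem}

We first describe the manifolds along which the singular sets touch.

\begin{lemma}\label{leaves}
Suppose that $\kappa\equiv k$. Each point of $\Lambda$ has open neighborhoods $\Lambda_0\subset\Lambda_1$ in $\Lambda$ for which the following holds. There are a splitting of the coordinates $y=(u,v)\in\RR^{q-k}\times\RR^k$, open cubes $U\subset\RR^{q-k}$ and $\Omega\subset\RR^{2k}$, a submersion $\pi:\Lambda_1\to\Omega$, and smooth maps $\beta,\zeta:U\times\Omega\to\RR^k$ with the properties below. Write
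\[
y_z(u)=(u,\beta(u,z)),\qquad \Phi_z(u,v)=\zeta(u,z)\cdot(v-\beta(u,z)).
\]
\begin{enumerate}
\item[\rm(i)] $|\beta(u,z)-\beta(u,z')|+|\zeta(u,z)-\zeta(u,z')|\sim|z-z'|$.
\item[\rm(ii)] If $(x,y,\theta)\in\Lambda_1$, $y=(u,v)$ and $z=\pi(x,y,\theta)$, then $u\in U$, $y=y_z(u)$ and $\theta\cdot\varphi_y(x,y)=\nabla\Phi_z(y)$.
\item[\rm(iii)] If $(x,y,\theta)\in\Lambda_0$ and $z=\pi(x,y,\theta)$, there is a uniformly smooth $\vartheta:U\to\RR^d$ such that $(x,y_z(u),\vartheta(u))\in\pi^{-1}(z)$ for all $u\in U$, and $\vartheta(u)\cdot\varphi_x(x,y_z(u))$ does not depend on $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{rankp} and the constant rank theorem, $p$ maps a neighborhood of the point submersively onto a manifold $\Sigma$ of dimension $q+k$. Denote the coordinates of the cotangent bundle by $(y,\eta)$. Let $\omega=d\eta\wedge dy$, and let $\perp$ refer to $\omega$.

For fixed $x$, the map $p(x,\cdot,\cdot)$ is a diffeomorphism onto an open part $\mathcal L_x\subset\Sigma$ of the conormal bundle of $\mathcal E_x$. The form $\eta\cdot dy$ vanishes on $\mathcal L_x$, and $\dim\mathcal L_x=q$. Thus, along $\mathcal L_x$,
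\[
(T\Sigma)^\perp\subset(T\mathcal L_x)^\perp=T\mathcal L_x\subset T\Sigma.
\]
The sets $\mathcal L_x$ cover $\Sigma$. So $(T\Sigma)^\perp$ is the kernel of the closed form $\omega|_\Sigma$, and it has dimension $q-k$. By the Frobenius theorem it is tangent to a foliation, whose leaves are locally the level sets of a submersion $z:\Sigma\to\RR^{2k}$.

Since $\varphi_x$ has rank $d$, the projection of $\Sigma$ to $\YY$ is a submersion. Taking $\omega$-complements, we see that $(T\Sigma)^\perp$ contains no nonzero vector with $\dot y=0$. Hence some $q-k$ of the coordinates of $y$, which we call $u$, are coordinates on the leaves. Then $(u,z)$ are coordinates on $\Sigma$. Let $\beta$ and $\zeta$ be the $v$-components of $y$ and $\eta$, and let $\pi=z\circ p$. Restrict $(u,z)$ to a small product of cubes $U\times\Omega$, and let $\Lambda_1$ be its preimage in the original neighborhood.

The form $\eta\cdot dy$ vanishes along the leaves, so the $u$-component of $\eta$ is $-\zeta\cdot\beta_u$. This gives (ii). The slices $u=\text{const}$ are complementary to the kernel of $\omega|_\Sigma$, so $d\zeta\wedge d\beta$ is nondegenerate on them. Therefore $z\mapsto(\beta,\zeta)$ has an invertible derivative, which gives (i) for small cubes.

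The fields $\partial/\partial u_j$ on $\Sigma$ are tangent to every $\mathcal L_x$. They therefore lift to smooth fields $X_j$ on $\Lambda_1$ that keep $x$ and $\pi$ fixed. If $U$ and $\Lambda_0$ are small enough, their flows define $\vartheta$. Finally, put $\xi=\theta\cdot\varphi_x$. On $\Lambda$ we have $\xi\cdot dx+\eta\cdot dy=\theta\cdot d\varphi=0$, so $d\xi\wedge dx=-p^*\omega$. Contraction with $X_j$ gives $(X_j\xi)\cdot dx=0$. The projection of $\Lambda$ to $\XX$ is a submersion, so $X_j\xi=0$. This proves (iii).
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{beams}
Suppose that $\kappa\equiv k$ and that $W$ is small enough. For large $\lambda$ and every integer $m\ge1$, there is a space of continuous functions, of dimension at most $c\lambda^km^q$, which contains for each $x$ a function $P$ with
\[
\|T_\lambda(x,\circ)-P\|_\infty+\lambda^{d/2}\|T_\lambda(x,\circ)-P\|_2\le cm^{-M}.
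\]
\end{lemma}

\begin{proof}
Extend $\pi$ off $\Lambda$ by making it independent of $y''$. Take $W$ so small that $W\cap\Lambda\subset\Lambda_0$, that $\pi$ is defined near $W$, and that $u\in U$ on $W$. Choose $\psi\in C_c^\infty(\RR^{2k})$ whose integer translates sum to $1$. Then $T_\lambda=\sum_{z\in h\ZZ^{2k}}T_{\lambda,z}$, where
\[
T_{\lambda,z}(x,y)=\chi_0\Big(\frac{\varphi}{h}\Big)\int e^{i\lambda\theta\cdot\varphi}\,a_\lambda\,\psi\Big(\frac{\pi-z}{h}\Big)\,d\theta.
\]
At most $ch^{-2k}=c\lambda^k$ values of $z$ occur.

\emph{Step 1: the form of one piece.} Fix $x$. Call $z$ active if the product of the three cutoffs $\chi_0$, $a_\lambda$, $\psi$ is nonzero for some $(y,\theta)$. The map $(\varphi,\pi)$ is a submersion, so every such $(x,y,\theta)$ lies within $ch$ of a point of $\Lambda_0\cap\pi^{-1}(z)$. Fix one of the latter points, denote its first coordinate by $x_z$, and take the corresponding $\vartheta$ from Lemma~\ref{leaves}(iii). Thus $|x-x_z|\le ch$. By (ii), wherever the product of the cutoffs is nonzero,
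\[
|v-\beta(u,z)|\le ch,\qquad |\theta\cdot\varphi_y(x,y)-\nabla\Phi_z(y_z(u))|\le ch.
\]
Also $\nabla\Phi_z(y_z(u))=\vartheta(u)\cdot\varphi_y(x_z,y_z(u))$. Since $\varphi_y$ has rank $d$, it follows that $|\theta-\vartheta(u)|\le ch$. Consider
\[
F(u;\delta,w,t)=(\vartheta(u)+t)\cdot\varphi\big(x_z+\delta,\,u,\,\beta(u,z)+w\big)-\zeta(u,z)\cdot w.
\]
At $(\delta,w,t)=0$, parts (ii) and (iii) give $F=0$, $F_w=0$, $F_t=0$, and $F_\delta=\xi_z$ with $\xi_z$ independent of $u$. By Taylor's formula, for $\delta=x-x_z$ the function
\[
h^{-2}\big\{F(u;\delta,hw,ht)-\xi_z\cdot\delta\big\}
\]
is uniformly smooth in $(u,w,t)$, for bounded $w,t$. So are $\varphi/h$ and $(\pi-z)/h$ in these variables, since $\varphi$ and $\pi-z$ vanish at $(\delta,w,t)=0$. Substituting $v=\beta(u,z)+hw$ and $\theta=\vartheta(u)+ht$, we obtain
\begin{equation}\label{beam}
T_{\lambda,z}(x,y)=h^de^{i\lambda\Phi_z(y)}\,\Psi_{x,z}\Big(u,\frac{v-\beta(u,z)}h\Big).
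\end{equation}
The functions $\Psi_{x,z}$, which include the constant factor $e^{i\lambda\xi_z\cdot\delta}$, are uniformly smooth. They are supported in a fixed compact subset of $U\times\RR^k$. Nothing else on the right side of \eqref{beam} depends on $x$.

\emph{Step 2: the space.} Fix $\chi_1\in C_c^\infty(U\times\RR^k)$ equal to $1$ on that compact set. By Jackson's theorem on simultaneous approximation, $\Psi_{x,z}=\chi_1P_z+E_z$, where $P_z$ is a polynomial of degree at most $m$, the function $E_z$ is supported in $\supp(\chi_1)$, and $\|E_z\|_{C^{2k+1}}\le cm^{-M}$. Take the span of all functions of the form \eqref{beam} in which $\Psi_{x,z}$ is replaced by $\chi_1$ times such a polynomial. Its dimension is at most $c\lambda^km^q$. The remainder is
\[
R(y)=h^d\sum_{z\ \rm active}e^{i\lambda\Phi_z(y)}E_z\Big(u,\frac{v-\beta(u,z)}h\Big).
\]

\emph{Step 3: the remainder.} The term with index $z$ is supported in the tube
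\[
\Theta_z=\{(u,v):(u,(v-\beta(u,z))/h)\in\supp(\chi_1)\},
\]
whose volume is $\sim h^k$. Let $y=(u,v)\in\Theta_z$ with $z$ active. Then $(x,y)$ is within $ch$ of $(x_z,y_z(u))$. It follows that $|\varphi(x,y)|\le ch$, that $|\beta(u,z)-v|\le ch$, and that $\zeta(u,z)$ is within $ch$ of a bounded part of the subspace $\{\theta\cdot\varphi_v(x,y):\theta\in\RR^d\}$. By Lemma~\ref{leaves}(i), at most $ch^{-d}$ lattice points $z$ satisfy these conditions. Hence $\|R\|_\infty\le cm^{-M}$.

The active tubes lie in a set of volume at most $ch^d$ and overlap at most $ch^{-d}$ times. So there are at most $ch^{-k}$ of them. For fixed $u$, consider the inner product in $L^2(dv)$ of the terms of the sum with indices $z,z'$. It vanishes unless $|\beta(u,z)-\beta(u,z')|\le ch$. In that case, integration by parts and (i) bound it by
\[
cm^{-2M}h^k\Big(1+\frac{|\zeta(u,z)-\zeta(u,z')|}h\Big)^{-2k-1}\le cm^{-2M}h^k\Big(1+\frac{|z-z'|}h\Big)^{-2k-1}.
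\]
Sum over $z'\in h\ZZ^{2k}$ and over active $z$, and integrate in $u$. This gives $\|R\|_2^2\le ch^{2d}m^{-2M}=c\lambda^{-d}m^{-2M}$.
\end{proof}

For variable rank we use Yomdin's quantitative Sard theorem \cite{Y} in the following form. If a smooth map between Euclidean domains has rank at most $j$ everywhere, then the image of a compact set can be covered by $c_\epsilon h^{-j-\epsilon}$ balls of radius $h$, for all $\epsilon>0$ and $0<h<1$.

\begin{lemma}\label{packets}
For every $\epsilon>0$, the function $T_\lambda$ is uniformly within $c\lambda^{-M}$ of a sum of at most $c\lambda^{k^*+\epsilon}$ products $F_j(x)P_j(y)$ of continuous functions.
\end{lemma}

\begin{proof}
The statement and the following argument are symmetric in $x$ and $y$, so assume $q\le Q$. Let $\psi$ be smooth, supported in $[-1,1]^q$, with integer translates summing to $1$. For each $y_0\in h\ZZ^q$, expand $\psi(w)T_\lambda(x,y_0+hw)$ in a Fourier series on $[-\pi,\pi]^q$. Multiply the series by a fixed cutoff, supported in this cube and equal to $1$ on $[-1,1]^q$.

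The phase $\lambda\theta\cdot\varphi(x,y_0+hw)$ is the sum of a constant, the linear term $h^{-1}\theta\cdot\varphi_y(x,y_0)w$, and a uniformly smooth function of $w$. So the contribution of a fixed $\theta$ to the coefficient with index $j\in\ZZ^q$ is at most
\[
c\big(1+|j-h^{-1}\theta\cdot\varphi_y(x,y_0)|\big)^{-M}.
\]
Let $\Sigma=p(\Lambda\cap W')$, where $W'$ is a compact neighborhood of $W$. The contribution vanishes unless $(y_0,\theta\cdot\varphi_y(x,y_0))$ is within $ch$ of $\Sigma$. Therefore the terms for which $(y_0,hj)$ is farther than $h^{1-\epsilon}$ from $\Sigma$ sum to $\O(\lambda^{-M})$. By \eqref{rankp} and Yomdin's theorem, at most $ch^{-q-k-(2q+1)\epsilon}$ terms remain. Since $h^{-q-k}=\lambda^{k^*}$ and $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spacetheo}]
We may use complex spaces and take real parts at the end. By \eqref{size}, the terms of \eqref{series} with $\lambda>n$ can be left in $R_x$. Polynomials of degree at most $n^{1/q}$ in finitely many charts, multiplied by cutoffs, span a space of dimension at most $cn$. It approximates $G_0(x,\circ)$ within $cn^{-M}$.

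For constant rank, apply Lemma~\ref{beams} to each $\lambda\le n$ with $m=\lceil(n/\lambda)^{1/(2q)}\rceil$. The total dimension is at most $c\sum_{\lambda\le n}\lambda^k(n/\lambda)^{1/2}\le cn^k$. For $\gamma=r$ and $\gamma=r+d/2$, the errors sum to at most $c\sum_{\lambda\le n}\lambda^{-\gamma}(\lambda/n)^{M/(2q)}\le cn^{-\gamma}$ if $M$ is large.

In general, the polynomial space above also approximates every $T_\lambda(x,\circ)$ with $\lambda\le n^{1/(2q)}$ within $cn^{-M}$. For $n^{1/(2q)}<\lambda\le n$, Lemma~\ref{packets} gives the same accuracy with total dimension at most $cn^{k^*+\epsilon}$.
\end{proof}

\subsection{Quadrature and the upper bounds}\label{quadsect}

Tchakaloff's theorem (see \cite[Theorem~5.3]{M}) states that a probability measure on a compact space can be replaced by a finitely supported one, without changing the integrals of finitely many given continuous functions. The exponent in the next proof is adapted from \cite{Ban}.

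\begin{lemma}\label{quad}
Let $\tau$ be a probability measure on a compact space $L$. Let $V\subset C(L)$ contain the constants, with $\dim V\le m$. Let $R_1,\dots,R_J\in C(L)$ satisfy $\|R_j\|_{L^2(\tau)}\le B_2$ and $\|R_j\|_L\le B_\infty$. Then there is a quadrature formula for $\tau$ with at most $3m$ nodes and weights in $[0,1/m]$ which is exact on $V$, and whose error on each $R_j$ is at most
\[
c\bigg(B_2\sqrt{\frac{\log(2J)}m}+B_\infty\frac{\log(2J)}m\bigg).
\]
\end{lemma}

\begin{proof}
We may assume $0<B_2\le B_\infty$. Apply Tchakaloff's theorem to $V$, the $R_j$ and the $R_j^2$. Repeating points if necessary, we may then assume $\tau=m^{-1}\sum_iw_i^0\delta_{y_i}$ with $0\le w_i^0\le1$. Let $\mathcal P$ be the polytope of all $w$ with $0\le w_i\le1$ and $\sum_i(w_i-w_i^0)P(y_i)=0$ for $P\in V$. Fix $0<t\le1/(8B_\infty)$. For $R\in\{\pm R_1,\dots,\pm R_J\}$, put $\rho_{R,i}=(R(y_i)^2+B_2^2)^{1/2}$ and
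\[
E_R(w)=\exp\Big(t\sum_iR(y_i)(w_i-w_i^0)+4t^2\sum_i\rho_{R,i}^2w_i(1-w_i)\Big).
\]
Let $w$ minimize $\sum_RE_R$ on $\mathcal P$. Suppose that exactly $\ell$ of its coordinates lie in $(0,1)$.

The gradient $\gamma_R$ of $\log E_R$ satisfies $|\gamma_{R,i}|\le2t\rho_{R,i}$. In these $\ell$ coordinates, the Hessian of $\sum_RE_R$ is $\mathcal B-\mathcal D$, where $\mathcal B=\sum_RE_R\gamma_R\gamma_R^T$ and $\mathcal D$ is diagonal with entries $8t^2\sum_RE_R\rho_{R,i}^2$. Thus $\mathcal D^{-1/2}\mathcal B\mathcal D^{-1/2}$ is positive semidefinite with trace at most $\ell/2$. So the Hessian is negative definite on a subspace of dimension at least $\ell/2$. If $\ell>2m$, this subspace contains a nonzero vector that preserves the linear constraints, which contradicts minimality. Hence $\ell\le2m$. Since $\sum_iw_i=m$, at most $m$ other coordinates are nonzero.

Take the weights $w_i/m$. For every $R$,
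\[
\exp\Big(t\sum_iR(y_i)(w_i-w_i^0)\Big)\le\sum_{R'}E_{R'}(w^0)\le2J\exp(8t^2mB_2^2).
\]
The error is therefore at most $\log(2J)/(tm)+8tB_2^2$. Minimizing over the permitted $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheo}{\rm(b), (c)}]
Suppose that $G$ has property $\mathsf W(t)$. We may assume that $N$ is large. Choose $n\sim N^{1/t}$ with $1+\dim V_n\le m=\lfloor N/6\rfloor$. By H\"older continuity, there is a set $K'\subset K$ of at most $N^c$ points such that each $G(x,\circ)$, $x\in K$, is uniformly within $N^{-\alpha_t}$ of some $G(x',\circ)$, $x'\in K'$.

Normalize the positive and negative parts of $\tau$. Apply Lemma~\ref{quad} to each of them on its support, with the space $V_n+\RR$ and the functions $R_x$, $x\in K'$, from \eqref{width}. A part of mass $\mu\le c\|g\|_\infty$ has $B_2\le c(\|g\|_\infty/\mu)^{1/2}n^{-r-d/2}$ and $B_\infty\le cn^{-r}$. After restoring the masses, we obtain a network with at most $N$ nodes, the required coefficient bound, and error on $K$ at most
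\[
c\|g\|_\infty\Big(N^{-\alpha_t}\sqrt{\log N}+N^{-1-r/t}\log N\Big).
\]
Since $1+r/t-\alpha_t=(1-d/t)/2$, both parts follow from Theorem~\ref{spacetheo}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{l2rem}]
By approximation and the Jordan decomposition, it suffices to treat a probability measure $\tau=m^{-1}\sum_iw_i^0\delta_{y_i}$ as above. Theorem~\ref{spacetheo}, with $x$ and $y$ interchanged, gives $G(\circ,y_i)=P_i+R_i$. Here the $P_i$ span a space of dimension less than $m$, and $\|R_i\|_{L^2(K)}\le B_2=cm^{-(r+d/2)/k}$. Minimize
\[
\Big\|\sum_i(w_i-w_i^0)R_i\Big\|_{L^2(K)}^2+2B_2^2\sum_iw_i(1-w_i)
\]
over $0\le w_i\le1$, keeping $\sum_i w_i$ and $\sum_i w_iP_i$ at their values for $w^0$. The same trace argument leaves at most $3m$ nonzero coordinates. The minimum is at most $2mB_2^2$, so the error is at most $B_2\sqrt{2/m}$.
\end{proof}

\subsection{The lower bound}\label{lowersect}

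We first construct about $\lambda^k$ densities, each of which is detected essentially at one point of a grid in $\XX$.

\begin{lemma}\label{tests}
There is a compact set $K$ with the following property. For large $\lambda$, there are $m_\lambda\sim\lambda^k$ points $x_j\in K$ and as many real smooth functions $\phi_j$, supported in a fixed compact subset of a chart of $\YY$, such that
\begin{equation}\label{square}
\sum_j\phi_j(y)^2\le c\lambda^{k-d},\qquad |\nabla\phi_j|\le c\lambda.
\end{equation}
Moreover, the numbers $I_{ij}=\int G(x_i,y)\phi_j(y)\,dy$ satisfy
\begin{equation}\label{dominant}
I_{ii}\ge c\lambda^{-r-d},\qquad \sum_{j\ne i}|I_{ij}|\le I_{ii}/2.
\end{equation}
\end{lemma}

\begin{proof}
Take $(x_0,y_0)\in Z$ at which the value $\kappa=k$ is attained, and use the coordinates of Section~\ref{freqsect}. The minors of the matrix in \eqref{matrix} are polynomials in $\theta$, so $\kappa=k$ for a dense set of $\theta$. Choose $\theta_0$ in this set with $\widehat H(\mathcal A^{-T}\theta_0)\ne0$.

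In these coordinates $p=(y',S,-\theta\cdot S_{y'},\theta)$. By \eqref{rankp}, the $x$-derivative of
\[
\Gamma(x;y',\theta)=\nabla_{y',\theta}\big(\theta\cdot S(x,y')\big)=(\theta\cdot S_{y'},S)
\]
has rank $k$ at $(x_0;y_0',\theta_0)$. Choose a $k$-dimensional plane through $x_0$ along which this derivative is injective. Restriction to the plane does not change its range. Since $S_x$ has rank $d$, the restriction of $S(\circ,y_0')$ to the plane is a submersion at $x_0$.

Take $\chi(x,y)=\chi_1(x)\chi_2(y)$, with the factors equal to $1$ near $x_0$ and $y_0$. Choose a cube $K$ about $x_0$ in the plane, and a neighborhood $O$ of $(y_0',\theta_0)$. If they are small enough, then $\chi_1=1$ on $K$, the maps $S(\circ,y')$ are uniformly submersive on $K$, and
\begin{equation}\label{sep}
|\Gamma(x;y',\theta)-\Gamma(\tilde x;y',\theta)|\ge c|x-\tilde x|,\qquad x,\tilde x\in K,\quad (y',\theta)\in O.
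\end{equation}
By Lemma~\ref{symbol}, we may also assume $|\sigma_\lambda|\ge c$ on $K\times O$.

Fix a nonzero $\psi\ge0$ in $C_c^\infty(O)$. Let the $x_j$ form a grid of mesh $C/\lambda$ in $K$, and put
\[
\phi_j(y)=\chi_2(y)\,\mathrm{Re}\int e^{-i\lambda\theta\cdot(y''-S(x_j,y'))}\,\overline{\sigma_\lambda(x_j,y',\theta)}\,\psi(y',\theta)\,d\theta.
\]
Then $|\phi_j(y)|\le c(1+\lambda|y''-S(x_j,y')|)^{-M}$. By submersivity, for $t\ge1$ at most $ct^d\lambda^{k-d}$ indices satisfy $|y''-S(x_j,y')|\le t/\lambda$. This proves the first estimate in \eqref{square}, and the second is immediate.

Integrating first in $y''$, we find
\[
I_{ij}=\frac{(2\pi)^d}{\lambda^{r+d}}\,\mathrm{Re}\iint e^{i\lambda\theta\cdot(S(x_j,y')-S(x_i,y'))}\,\sigma_\lambda(x_i,y',\theta)\,\overline{\sigma_\lambda(x_j,y',\theta)}\,\psi\,d\theta\,dy'.
\]
So $I_{ii}\ge c\lambda^{-r-d}$. For $i\ne j$, the phase divided by $\lambda|x_i-x_j|$ is uniformly smooth, and its gradient is bounded below by \eqref{sep}. Integration by parts gives $|I_{ij}|\le c\lambda^{-r-d}(\lambda|x_i-x_j|)^{-k-1}$. These constants do not depend on $C$, so \eqref{dominant} holds for a sufficiently large fixed $C$.
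\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheo}{\rm(a)}]
For dyadic $\lambda\ge\lambda_0$, let $\phi_{\lambda,j}$ be the functions of Lemma~\ref{tests}. Let $\varepsilon_{\lambda,j}$ be independent uniform random signs, and put
\[
g_\lambda=\lambda^{-(k-d)/2}(\log\lambda)^{-2}\sum_j\varepsilon_{\lambda,j}\phi_{\lambda,j}.
\]
Apply Hoeffding's inequality at the points of a grid of mesh $\lambda^{-k-2}$, and use \eqref{square}. This shows that $\|g_\lambda\|_\infty\le c(\log\lambda)^{-3/2}$ with probability at least $1-1/\lambda$. Hence $\sum_\lambda g_\lambda$ converges uniformly almost surely. If $\lambda_0$ is large, its norm is at most $1$ with probability at least $1/2$.

Let $\chi_3\ge0$ be a fixed cutoff in the chart, equal to $1$ on the supports of all $\phi_{\lambda,j}$. Then $d\tau=(\chi_3+\sum_\lambda g_\lambda)\,dy$ is almost surely admissible, and it is positive with probability at least $1/2$.

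Fix $\lambda$ and condition on the signs at all other scales. By \eqref{dominant}, two sign vectors at scale $\lambda$ that differ in coordinate $i$ give targets whose values at $x_i$ differ by at least
\[
\delta_\lambda=c\lambda^{-r-(k+d)/2}(\log\lambda)^{-2}=c\lambda^{-k\alpha_k}(\log\lambda)^{-2}.
\]
Consequently, for each fixed function $P$,
\begin{equation}\label{smallball}
\mathsf{Prob}\big(\|f-P\|_K<\delta_\lambda/2\big)\le2^{-m_\lambda}.
\end{equation}

Now fix $A$ and $L$. Since $G$ is H\"older continuous, we can round the nodes and coefficients to grids of polynomial size in $N$. This gives at most $\exp(cN\log N)$ functions such that each permitted network is within $N^{-\alpha_k-1}$ of one of them on $K$. Choose $\lambda$ with $m_\lambda\sim N\log N$ so large that this number of functions is at most $2^{m_\lambda-N}$. By \eqref{smallball}, with probability at least $1-2^{-N}$ every permitted network has error at least
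\[
\delta_\lambda/2-N^{-\alpha_k-1}\ge c(N\log N)^{-\alpha_k}(\log N)^{-2}.
\]
By the Borel--Cantelli lemma, almost surely \eqref{lower} holds for all large $N$. This is true simultaneously for all integers $A$ and all $L$ in a countable exhaustion of $\YY$. Any such outcome for which $\tau$ is positive has the required properties.
\end{proof}

\subsection{Proof of Corollary~\ref{toruscor}}\label{torussect}

For $u=(u_1,u_2)\in\RR^{q_1}\times\RR^{q_2}$, let $\Delta(u)=|u_1|^2-|u_2|^2$ and
\[
\iota(u)=\Big(\big(u_1,\tfrac{1-\Delta(u)}2\big),\big(u_2,\tfrac{1+\Delta(u)}2\big)\Big).
\]
The two blocks have equal length. The maps $\pm\iota/|\iota|$ parametrize the part of $\YY$ where the last coordinates of the blocks have nonzero sum. With $\mathcal J(y_1,y_2)=(y_1,-y_2)$, we have $\mathcal J\iota(u)\cdot\iota(v)=-\Delta(u-v)/2$. Rotating the blocks moves any given $\mathcal Jx$ and $y$ into the parametrized part. Thus, locally on $\YY\times\YY$,
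\[
G=w(u)w(v)\,|\Delta(u-v)|^r
\]
with $w$ smooth and positive.

Off the diagonal $u=v$, this kernel has the form in Definition~\ref{kerneldef}, with $\varphi=\Delta(u-v)$ and $d=1$. The upper left block in \eqref{matrix} is invertible. Its Schur complement is a multiple of $\Delta(u-v)$, which vanishes on $Z$. Hence $\kappa\equiv q-1$. The lower bound on $\YY$ follows from Remark~\ref{localrem}, and the lower bound on $\SS^{q+1}$ from Section~\ref{relusect}.

For the upper bound, Section~\ref{quadsect} shows that it suffices to prove property $\mathsf W(q-1)$. This property is preserved under finite sums and under multiplication by smooth functions of $u$ alone or of $v$ alone. So we need only treat $|\Delta(u-v)|^r$ for bounded $u,v$. Let $\rho$ generate a dyadic partition of unity on $\RR^q\setminus\{0\}$, and let the integer translates of $\psi\in C_c^\infty(\RR^q)$ sum to $1$. Then
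\[
|\Delta(u-v)|^r=\sum_{j\ge j_0}\sum_{\ell\in\ZZ^q}2^{-2jr}G_1(2^ju-\ell,2^jv-\ell),\qquad G_1(u,v)=|\Delta(u-v)|^r\rho(u-v)\psi(v).
\]
The kernel $G_1$ has compact support off the diagonal, and Theorem~\ref{spacetheo} applies to it with $k=q-1$. Its approximants may be cut off to a fixed ball.

For each $j$, at most $c2^{jq}$ indices $\ell$ are needed, and boundedly many contribute for a given $u$. Approximate each contributing term using the parameter $n_j=2^{-7j/4}n$, or by zero if $n_j<1$. Since $q\ge3$, the total dimension is at most
\[
c\sum_j2^{jq}n_j^{q-1}\le cn^{q-1}.
\]
The uniform and $L^2$ errors are bounded, respectively, by
\[
c\sum_j2^{-2jr}n_j^{-r}\le cn^{-r},\qquad c\sum_j2^{-j(2r+q/2)}n_j^{-r-1/2}\le cn^{-r-1/2}.
\]
This is property $\mathsf W(q-1)$. \qed

\section{Conclusions}

For kernels that are singular along a smooth family of submanifolds, the exponent in \cite{M} can be improved exactly when the rank $k$ is less than $q$. The most that can be gained is to replace $q$ by $k$ in the denominator, and this is achieved when the rank is constant. The benefit of smoothness can therefore persist in arbitrarily high dimension, as it does for max-plus networks. It can also be lost in passing from a manifold to its ambient space.

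Three matters remain open. If the rank varies and $k<\min(q,Q)$, we have only placed the optimal exponent between $\alpha_{k^*}$ and $\alpha_k$; we expect it to equal $\alpha_k$. The logarithmic factors in \eqref{lower} and \eqref{upper} do not match. Finally, we have not estimated how the constants depend on the dimensions.

\end{document}
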